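# Group Fairness with Few Committees: Tight Bounds for Sparse Stable Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable lottery over committees can be implemented by letting its committees take turns. We determine how many committees this requires. In the RANKING model with committee size $K\ge2$, there are always $s$ committees whose uniform mixture lets no candidate capture more than a $(1+O(s^{-2/3}))/(K+1)$ fraction of the voters. No lottery on $s$ committees can guarantee a better order of error. Hence $\Theta(K^{3/2})$ committees are necessary and sufficient for exact stability in the worst case, whatever the numbers of voters and candidates. Single-winner elections behave differently: there the optimal error is $\Theta(s^{-1/2})$.

For arbitrary monotone preferences and subadditive costs, we show that the optimal stability factor is $1+\Theta(s^{-2/3})$ when the budget constrains the *average* cost of the $s$ committees. We give weaker bounds when every committee must meet the budget. The upper bounds are existence results. The sharp ones use a chain of equilibria, each correcting the sampling error of earlier ones.

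## 1 Introduction

In committee selection, $n$ voters choose a subset of $m$ candidates. A committee is fair if no group of voters could spend its proportional share of the seats on something that all its members prefer. Such committees need not exist. Cheng, Jiang, Munagala and Wang [1] proved that fairness can be restored by a *stable lottery* for two basic preference models. They proposed implementing the lottery by dividing time among its committees.

Time sharing is useful only if the lottery has few committees. The minimax argument of [1] gives no bound on their number that is independent of the size of the election. At the other extreme, a single committee is always stable up to a constant factor, but a factor of at least 2 can be necessary [2]. We find the tradeoff between these two results.

### 1.1 Preference Models

Every voter $v$ has a complete and transitive preference $\succeq_v$ over committees. Committee $S$ has a cost $w(S)$, and the budget is $K$.

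- **RANKING.** Here $w(S)=|S|$ and $K\le m$ is an integer. Each voter orders the candidates and judges a committee by her favorite member. The empty committee is worst.
- **APPROVAL SET.** Costs are the same. Each voter counts the members she approves.
- **MONOTONE.** We assume only that $S\subseteq S'$ implies $S'\succeq_v S$. Costs satisfy $w(S\cup S')\le w(S)+w(S')$, $w(\varnothing)=0$, and $w(S)>0$ for $S\neq\varnothing$.

The last model contains the first two, as well as participatory budgeting with additive, submodular or complementary utilities.

### 1.2 Stability and Rotations

The *capture count* $V(S,T)$ is the number of voters who strictly prefer $T$ to $S$.

**Definition 1.** A lottery $\Delta$ has *stability factor* $c$ if, for every nonempty committee $T$,
$$\mathbf E_{S\sim\Delta}[V(S,T)]\le c\cdot\frac{w(T)}{K}\cdot n .$$
It is *stable* in the sense of [1] if this holds strictly with $c=1$.

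**Definition 2.** An *$s$-rotation* is the uniform lottery over a list $S_1,\dots,S_s$ of committees, with repetitions allowed.

In RANKING we have $V(S,T)\le\sum_{a\in T}V(S,a)$, so it suffices to consider deviations to one candidate. With unrestricted support, the optimal factor in this model is $K/(K+1)$ [2, 7].

### 1.3 Our Results

Throughout, $C$ denotes an absolute constant whose value may change between uses.

**Theorem 1 (Main).** *For every RANKING instance with $K\ge2$ and every $s\ge1$, there is an $s$-rotation of committees of size $K$ with stability factor*
$$\frac{K}{K+1}\left(1+Cs^{-2/3}\right).$$

The same rate holds for all monotone preferences if unspent budget may be carried over between rounds.

**Theorem 2.** *For every MONOTONE instance and every $s\ge1$, there is an $s$-rotation with $\frac1s\sum_r w(S_r)\le K$ and stability factor $1+Cs^{-2/3}$.*

If the committees serve in increasing order of cost, the first $r$ of them cost at most $rK$ in total. So the rotation never needs to borrow.

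Both theorems are optimal, even among non-uniform lotteries.

**Theorem 3.** *For all integers $K,s\ge1$ there is a RANKING instance with the following property. For every lottery $\Delta$ on at most $s$ committees with $\mathbf E|S|\le K$, some candidate $a$ satisfies*
$$\mathbf E_{S\sim\Delta}[V(S,a)]\ge\left(\frac1{K+1}+\frac{10^{-7}s^{-2/3}}{K}\right)n .$$
*For $K=1$ and lotteries over single candidates, there is an instance in which the right side can be replaced by $(\frac12+\Omega(s^{-1/2}))\,n$.*

Taking $K$ large shows that Theorem 2 is tight. Theorems 1 and 3 together give the following.

**Corollary.** *In RANKING with $K\ge2$ and $0\le\epsilon\le1$, the worst-case number of size-$K$ committees needed for stability factor $1+\epsilon$ is $\Theta\big((\epsilon+1/K)^{-3/2}\big)$. An exactly stable lottery needs $\Theta(K^{3/2})$ committees in the worst case.*

When every committee must meet the budget, we obtain bounds beyond RANKING that we do not claim are tight.

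**Theorem 4.** *For monotone preferences and additive costs, there is an $s$-rotation of committees of cost at most $K$ with stability factor $2+Cs^{-1/4}$. If candidates have unit cost, $K$ is an integer, and every voter has RANKING or APPROVAL SET preferences, the factor is $1+Cs^{-1/4}$.*

**Techniques.** Sampling $s$ committees from a stable lottery leaves each voter with an error of order $s^{-1/2}$. A deviation can moreover target the unlucky voters. We therefore build the rotation in blocks of decreasing length, and choose the distribution for each block after seeing earlier errors.

Each committee takes half of its members from one distribution and half from the next. If a deviation's ranks under the two distributions differ by $\delta$, then a block of $q$ committees gains about $q\delta^2$ from the slack in the AM–GM inequality. Moving by $\delta$ changes the sampling error by only about $\sqrt{q\delta}$. The net error is therefore at most $\max_\delta(\sqrt{q\delta}-q\delta^2)=O(q^{1/3})$. A single seat cannot be split in two, which is why $K=1$ is different.

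**Roadmap.** Section 2 proves Theorems 1 and 2, Section 3 proves Theorem 3, and Section 4 proves Theorem 4.

### 1.4 Related Work

**Stable lotteries and committees.** Jiang, Munagala and Wang [2] extended [1] to monotone preferences. They obtained lotteries with factor 2 and single committees with factor 32. For RANKING, the single-committee factor was improved to 9.83 [7] and then to 4.911 [5, 6]. For pure APPROVAL SET instances, one committee is now known to suffice for exact stability [8].

**Small supports.** General zero-sum games have approximate optimal strategies with support $O(\epsilon^{-2}\log m)$ [9]. The closest work to ours is that of Charikar, Ramakrishnan and Wang [3], who removed the $\log m$ factor for $K=1$. They bound the sampling error of each voter and average over voters, and we use this idea throughout. Related results on dominating sets appear in [10]. Theorem 3 shows that the $O(s^{-1/2})$ bound of [3] for lotteries is tight. It does not settle their conjecture on dominating sets.

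Cai, Gao, Ramakrishnan and Wang [4] treat general $K$. They find a distribution on $O(K^2/\epsilon^2)$ candidates from which $K$ independent draws give a capture fraction of at most $1/(K+1)+\epsilon$. Applied directly to committees, the sampling argument of [3, 4] gives an *additive* error of $O(s^{-1/2})$, and hence exact stability with $O(K^4)$ committees. Our error is multiplicative and has a better exponent.

**Tools.** Lemma 2 adapts the fixed-point argument of Song, Nguyen and Lin [5], as presented in [6], to costs and voter-specific functions. Lemma 3 is a peeling argument of the kind used in cube-root asymptotics [11].

## 2 Existence of Short Rotations

We use the following result as a black box.

**Fact 1** ([2], Theorem 1 and Corollary 1). *In the MONOTONE model, for any $n'$ voters and any $b>0$, there is a committee $S$ with $w(S)\le b$ such that every $T$ is strictly preferred to $S$ by at most $32\,w(T)n'/b$ of these voters.*

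If $s$ is bounded by a constant, repeating this committee proves Theorems 1 and 2. So assume that $s$ is sufficiently large.

### 2.1 Plans and Samples

We prove the two theorems together, using the following dictionary.

| | RANKING | MONOTONE |
|---|---|---|
| Deviations $\mathcal T$ | single candidates | all $T$ with $0<w(T)\le K$ |
| Working budget $k$ | $K-\lfloor K/s\rfloor$ | $(1-4s^{-2/3})K$ |
| Split $\lambda$ | $\lfloor k/2\rfloor/k$ | $1/2$ |
| Plan $p$ with budget $b$ | distribution on $\mathcal T$; always $b=k$ | $p\ge0$ with $\sum_Tp(T)w(T)=b$ |
| $\alpha$-sample, $\alpha\in\{\lambda,1-\lambda\}$ | $\alpha k$ independent draws from $p$ | independently, Poisson$(\alpha p(T))$ copies of each $T$ |
| $t(x)$ | $(1-x)^{k/2}$ | $e^{-x/2}$ |
| $\kappa$ and $\rho$ | $2/k$ and $k/(k+1)$ | $0$ and $1$ |

In both cases $\frac13\le\lambda\le\frac12$. A deviation costing more than $K$ satisfies the claimed bounds trivially, so we may assume that $\mathcal T\ne\varnothing$. For a function $g$ on $[0,1]$, define
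$$I(g)=2\int_0^1 g(\tau)\,\tau^{\kappa-1}\,d\tau .$$
Note that $I(\tau^2)=\rho$.

Each voter breaks her ties to obtain a strict order on $\mathcal T$. Given a plan $p$, let $x_v(T)$ be the total $p$-mass that $v$ places above $T$. The intervals $[x_v(T),\,x_v(T)+p(T)]$ tile $[0,|p|]$, where $|p|$ is the total mass. For $\theta\in[0,1]$, put
$$t_v^p(T,\theta)=t\big(x_v(T)+\theta p(T)\big).$$

**Lemma 1.** *For each voter $v$, an $\alpha$-sample from $p$ can be coupled with a uniform variable $U\in[0,1]$ as follows. If $S$ contains all sampled deviations and $T\in\mathcal T$ satisfies $T\succ_vS$, then $U\le t_v^p(T,\theta)^{2\alpha}$ for all $\theta$.*

*Proof.* Give each sampled copy an independent uniform point in its interval. In RANKING, these are $\alpha k$ independent uniform points of $[0,1]$. In MONOTONE, they form a Poisson process of rate $\alpha$ on $[0,|p|]$, which we extend independently to $[0,\infty)$.

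Let $X$ be the smallest point. Then $\Pr[X\ge x]=t(x)^{2\alpha}$, so $U=t(X)^{2\alpha}$ is uniform. If $T\succ_vS$, monotonicity implies that nothing at or above $T$ in $v$'s order was sampled. Hence $X\ge x_v(T)+p(T)$. ∎

**Lemma 2 (Equilibrium).** *Let $g_1,\dots,g_n$ be continuous nonnegative functions on $[0,1]$ with finite $I(g_v)$. For every admissible budget $b$, there is a plan $p$ such that for all $T\in\mathcal T$,*
$$G_p(T):=\sum_v\int_0^1g_v\big(t_v^p(T,\theta)\big)\,d\theta\ \le\ \frac{w(T)}b\sum_vI(g_v).$$

*Proof.* The plans with budget $b$ form a simplex, and $G_p(T)$ is continuous in $p$. Map $p$ to the face of plans supported on the maximizers of $G_p(T)/w(T)$. By Kakutani's theorem, some $p$ belongs to its own image. Since the intervals tile,
$$\sum_Tp(T)G_p(T)=\sum_v\int_0^{|p|}g_v(t(x))\,dx .$$
In RANKING, the left side is $\max_TG_p(T)$ and the right side is $\frac1k\sum_vI(g_v)$. In MONOTONE, the left side is $b\max_TG_p(T)/w(T)$ and the right side is at most $\sum_vI(g_v)$. ∎

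### 2.2 The Sampling Error of a Block

Let $1\le q\le s$, and let $(U_r,U'_r)$ for $r\le q$ be independent uniform points of the unit square. For $t,t',\tau\in[0,1]$, define
$$
\begin{aligned}
N(t,t')&=\#\{r:\ U_r\le t^{2\lambda},\ U'_r\le t'^{\,2-2\lambda}\},\\
Z(t,t')&=N(t,t')-q\,t^{2\lambda}t'^{\,2-2\lambda},\\
Q(t,t',\tau)&=Z(t,t')-\tfrac q{12}\big[(t-t')^2+(t'-\tau)^2\big],\\
B(\tau)&=\sup_{t,t'}Q(t,t',\tau).
\end{aligned}
$$
The function $B$ is Lipschitz in $\tau$, and $B(\tau)\ge Z(\tau,\tau)$.

We need a standard maximal inequality for Vapnik–Chervonenkis classes.

**Fact 2** (a special case of [12], Theorems 2.6.7 and 2.14.1). *For a rectangle $R=[0,u]\times[0,u']$, let $Z(R)$ be the number of the $q$ points in $R$ minus its expectation. Suppose a family of such rectangles all differ from a fixed one, $R_0$, only within a set of area $\sigma$. Then $\mathbf E\sup_R|Z(R)-Z(R_0)|^2\le Cq\sigma$.*

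**Lemma 3.** *For $s^{-19}\le\tau\le1$, we have $\mathbf EB(\tau)\le C(q^{1/3}\tau^{2/3}+\log s)$.*

*Proof.* Let $Y(\delta)$ be the supremum of $|Z(t,t')-Z(\tau,\tau)|$ over $|t-\tau|,|t'-\tau|\le\delta$. The corresponding rectangles lie between two nested rectangles. Their areas differ by at most $(\tau+\delta)^2-(\tau-\delta)_+^2\le4\delta(\tau+\delta)$. Fact 2 gives
$$\mathbf EY(\delta)^2\le Cq\delta(\tau+\delta).$$

Put $\delta_0=(\tau/q)^{1/3}$ and $\delta_i=2^i\delta_0$, stopping at the first $\delta_i\ge1$. There are $O(\log s)$ of these scales. If $d=\max(|t-\tau|,|t'-\tau|)$, then $(t-t')^2+(t'-\tau)^2\ge d^2/2$. Splitting according to the scale of $d$,
$$B(\tau)\le Z(\tau,\tau)+Y(\delta_0)+\sum_{i\ge1}\Big(Y(\delta_i)-\frac{q\delta_i^2}{96}\Big)_+ .$$

The first term has mean zero. The second has mean at most
$$C\big(\sqrt{q\delta_0\tau}+\sqrt q\,\delta_0\big)\le C\big(q^{1/3}\tau^{2/3}+1\big).$$
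Since $(Y-y)_+\le Y^2/(4y)$ for $y>0$, the $i$-th summand has mean at most $C(\tau/\delta_i+1)$. Finally, $\sum_i\tau/\delta_i\le2\tau/\delta_0=2q^{1/3}\tau^{2/3}$. ∎

The term $\log s$ is not integrable against $d\tau/\tau$ near zero, so very small $\tau$ needs separate treatment. Fix a continuous function $\chi:[0,1]\to[0,1]$ that vanishes on $[0,s^{-19}]$ and equals 1 on $[s^{-18},1]$. Then $I(\chi)=O(\log s)$.

**Lemma 4.** *There is $\Lambda=O(\log s)$ such that, with probability at least $1-s^{-9}$,*
$$Q(t,t',\tau)\le\chi(\tau)B(\tau)+\Lambda\chi(t)\qquad\text{for all }t,t',\tau.\tag{1}$$

*Proof.* A binomial variable with mean $\mu$ exceeds $(1+\frac1{96})\mu+y$ with probability at most $e^{-y/96}$. Apply this with $y=1152\ln s$ to every rectangle whose sides are multiples of $1/s$. Rounding the sides of any other rectangle up to this grid increases its mean count by at most 2. Also, $\Pr[\min_rU_r<s^{-12}]\le s^{-11}$.

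Write $z=\max(t,t')$. With probability at least $1-s^{-9}$, we therefore have both $\min_rU_r\ge s^{-12}$ and
$$Z(t,t')\le qz^2/96+C\log s\qquad\text{for all }t,t'.$$
Assume that these events hold.

If $\tau\ge s^{-18}$, then (1) follows from $Q\le B$. Otherwise we claim that $Q\le\Lambda\chi(t)$. Averaging this claim with $Q\le B(\tau)$, using weights $1-\chi(\tau)$ and $\chi(\tau)$, gives (1).

If $N(t,t')=0$, then $Q\le0$ and the claim holds. If $N(t,t')\ge1$, then $t^{2\lambda}\ge s^{-12}$, so $t\ge s^{-18}$ and $\chi(t)=1$. When $z\ge2\tau$, we have $|t-t'|+|t'-\tau|\ge z/2$, so the penalty in $Q$ is at least $qz^2/96$. When $z<2\tau$, we have $qz^2\le1$. In both cases $Q\le C\log s$. ∎

### 2.3 The Chain of Equilibria

Let $J$ be the largest integer with $\lfloor s/2^J\rfloor\ge s^{1/3}$. Put $s_j=\lfloor s/2^j\rfloor$ for $1\le j\le J+1$, and $s_0=s_{J+2}=0$. Define weights
$$a_j=\lambda s_j+(1-\lambda)s_{j-1},\qquad 1\le j\le J+2 .$$
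For $1\le j\le J$ we have $s_j\le3s_{j+1}$ and $s_j/6\le a_{j+2}\le s_j$. Moreover, $\sum_ja_j=\sum_{j\le J+1}s_j\le s$.

We choose plans $p_1,\dots,p_{J+2}$ with budgets $k_1,\dots,k_{J+2}$. For $j\le J$, *block $j$* consists of $s_j$ committees. Each is the union of a $\lambda$-sample from $p_j$ and an independent $(1-\lambda)$-sample from $p_{j+1}$. Block $J+1$ is never sampled and appears only in the analysis.

For each voter $v$, Lemma 1 attaches $s_j$ independent uniform points of the square to block $j$. These define functions $N_{j,v}$, $Q_{j,v}$ and $B_{j,v}$ as in Section 2.2, with $q=s_j$. Call $v$ *typical for block $j$* if (1) holds for these functions. With $B_{-1,v}=B_{0,v}=0$, set
$$g_{j,v}(\tau)=\big(a_j\tau^2+\chi(\tau)B_{j-2,v}(\tau)\big)_++\Lambda\chi(\tau).$$

Let $kD_j$ be the total cost of the deviations sampled in block $j$, counted with multiplicity, minus its expectation. In RANKING, $D_j=0$.

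The construction is as follows.

1. Set $k_1=k_2=k$. Obtain $p_1$ and $p_2$ by applying Lemma 2 to $(g_{1,v})_v$ and $(g_{2,v})_v$.
2. For $j=1,\dots,J$, do the following.
   - Fix an outcome of block $j$, including its coupled points, that satisfies Lemma 5 below.
   - Set $k_{j+2}=k(1-D_j/a_{j+2})$.
   - Obtain $p_{j+2}$ by applying Lemma 2 to $(g_{j+2,v})_v$ with budget $k_{j+2}$.

Thus plan $j+2$ corrects both the sampling error and the spending error of block $j$.

**Lemma 5.** *Suppose $k_j,k_{j+1}\in[k/2,3k/2]$. Then block $j$ has an outcome in which*

- *(a) at most $s^{-4}n$ voters are atypical for it;*
- *(b) $|D_j|\le a_{j+2}/2$;*
- *(c) $\frac1n\sum_vI(g_{j+2,v})+D_j\le\rho a_{j+2}+C(s_j^{1/3}+\log^2s)$.*

Part (b) keeps $k_{j+2}$ in $[k/2,3k/2]$, so the construction can continue.

*Proof.* Write $a=a_{j+2}$, and fix a voter. Since $B(\tau)\ge Z(\tau,\tau)$ and $0\le\chi\le1$,
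$$\big(a\tau^2+\chi B(\tau)\big)_+\le a\tau^2+\chi B(\tau)+\chi\cdot\big(-Z(\tau,\tau)-a\tau^2\big)_+ ,$$
where $\chi=\chi(\tau)$. The variance of $Z(\tau,\tau)$ is at most $s_j\tau^2$. So the last positive part has mean at most $s_j/(4a)\le3/2$. Lemma 3 and integration now give
$$\mathbf E\,I(g_{j+2,v})\le\rho a+C(s_j^{1/3}+\log^2s).$$
As $\mathbf ED_j=0$, inequality (c) holds in expectation.

By Lemma 4 and Markov's inequality, (a) fails with probability at most $s^{-5}$. In MONOTONE, the sampled cost is compound Poisson, with jumps at most $K\le2k$ and mean at most $\frac32ks_j$. Hence $\operatorname{Var}D_j\le3s_j$, and by Chebyshev's inequality (b) fails with probability $O(1/s_j)$.

The variable $\frac1n\sum_vI(g_{j+2,v})+D_j+2s_j$ is nonnegative and has mean $O(s_j)$. Conditioning on (a) and (b), an event of probability $1-O(1/s_j)$, increases its mean by at most $O(1)$. So some outcome satisfies all three conditions. ∎

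The next lemma bounds a voter's losses by a sum with one term for each plan.

**Lemma 6.** *Let $v$ be typical for every block. Fix $T\in\mathcal T$ and $\theta\in[0,1]$, and put $t_j=t_v^{p_j}(T,\theta)$. Then $v$ strictly prefers $T$ to at most $\sum_{j=1}^{J+2}g_{j,v}(t_j)$ of the committees in blocks $1,\dots,J$.*

*Proof.* We use a refinement of the AM–GM inequality, due to Kittaneh and Manasrah [13]. For $\frac13\le\lambda\le\frac12$,
$$t^{2\lambda}t'^{\,2-2\lambda}\le2\lambda tt'+(1-2\lambda)t'^2\le\lambda t^2+(1-\lambda)t'^2-\tfrac13(t-t')^2 .$$
The first step is weighted AM–GM. The second holds because the middle expression equals $\lambda t^2+(1-\lambda)t'^2-\lambda(t-t')^2$. Adding a nonnegative term for $j=J+1$ and summing gives
$$\sum_{j=1}^Js_jt_j^{2\lambda}t_{j+1}^{2-2\lambda}\le\sum_{j=1}^{J+2}a_jt_j^2-\frac13\sum_{j=1}^{J+1}s_j(t_j-t_{j+1})^2 .$$

Since $s_{j-1}\le3s_j$, the subtracted sum is at least
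$$\sum_{j=1}^J\frac{s_j}{12}\big[(t_j-t_{j+1})^2+(t_{j+1}-t_{j+2})^2\big].$$
By Lemma 1, the number of committees in question is therefore at most
$$\sum_{j=1}^JN_{j,v}(t_j,t_{j+1})\le\sum_{j=1}^{J+2}a_jt_j^2+\sum_{j=1}^JQ_{j,v}(t_j,t_{j+1},t_{j+2}).$$
Apply (1) to each $Q_{j,v}$ and collect the terms that depend on each $t_j$. ∎

### 2.4 Proof of Theorems 1 and 2

At most $Js^{-4}n\le s^{-3}n$ voters are atypical for some block. Apply Fact 1 to these voters with budget $K/s$, and add the resulting committee $S_0$ to every committee of every block. By monotonicity, Lemma 6 remains valid.

There remain $s-\sum_{j\le J}s_j=O(s^{1/3})$ rounds. Fill each with the committee given by Fact 1 for all voters and budget $K$.

**Stability.** Lemma 5(b), Lemma 5(c) and the choice of $k_{j+2}$ imply
$$\frac1{nk_j}\sum_vI(g_{j,v})\le\frac{\rho a_j+E_j}k,\qquad E_j=C\big(s_{j-2}^{1/3}+\log^2s\big),$$
for $j\ge3$. Indeed, either $D_{j-2}=0$, or $\rho=1$ and we use
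$$\frac{a-D+E}{1-D/a}\le a+2E\qquad\text{for }|D|\le a/2,\ E\ge0 .$$
For $j\le2$, the same bound holds directly with $E_j=C\log^2s$. The $s_j$ decrease geometrically and $J=O(\log s)$, so $\sum_jE_j=O(s^{1/3})$.

Fix $T\in\mathcal T$. Integrate Lemma 6 over $\theta$ and sum over the voters who are typical for every block. Since each $g_{j,v}\ge0$, we may extend this sum to all voters. By Lemma 2, the typical voters contribute at most
$$\frac{w(T)n}{k}\big(\rho s+O(s^{1/3})\big)$$
to the capture counts of the blocks.

The atypical voters contribute at most $s\cdot32s\cdot s^{-3}\,w(T)n/K$, because every committee in a block contains $S_0$. The remaining rounds contribute $O(s^{1/3})\,w(T)n/K$. Altogether,
$$\frac1s\sum_rV(S_r,T)\le\Big(\frac{\rho}{k}+\frac{O(s^{-2/3})}{K}\Big)w(T)\,n .$$

In RANKING, $\rho/k=1/(k+1)\le(1+2/s)/(K+1)$. In MONOTONE, $\rho/k=(1+O(s^{-2/3}))/K$. These give the claimed factors.

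**Budget.** In RANKING, each committee in a block has at most $k+\lfloor K/s\rfloor=K$ members. We pad all committees to size exactly $K$.

In MONOTONE, the samples cost at most
$$\sum_{j=1}^{J+2}a_jk_j+k\sum_{j=1}^JD_j=k\sum_{j=1}^{J+2}a_j\le k\sum_{j\le J}s_j+Ks^{1/3}.$$
The copies of $S_0$ cost at most $K$ in total. On the other hand,
$$(K-k)\sum_{j\le J}s_j\ge2Ks^{1/3}\ge Ks^{1/3}+K .$$
By subadditivity, the committees in the blocks thus have average cost at most $K$. So do the remaining committees. ∎

## 3 A Matching Lower Bound

We prove Theorem 3. In the instance below, the coarse position of each candidate is uniformly random. Only the order among nearby candidates is designed. This order benefits a deviation but has little effect on the quality of a committee.

### 3.1 The Election

Let $L=4Ks$, let $M$ be a positive integer chosen later, and put
$$\alpha=\frac1{7\lceil\sqrt{1+L/M}\,\rceil}.$$
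There is a set $A$ of $L^2+1$ *basic* candidates. For each $P\subseteq A$ with $|P|\le L$, there are also $L+1$ *tailored* candidates of type $P$.

A random voter is generated as follows.

1. Every candidate gets an independent uniform *cell* in $\{1,\dots,M\}$.
2. Every basic candidate independently gets *level* 2 or 4, with equal probability.
3. Given these choices, each tailored candidate of type $P$ independently gets level 6 with probability $\alpha/2$. Otherwise, consider the members of $P$ in its cell. If strictly more of them have level 4 than level 2, it gets level 3. If not, it gets level 1 or 5, with equal probability.
4. The voter sorts candidates by cell and then by level, preferring smaller values. She breaks remaining ties uniformly at random.

All probabilities are rational, so a finite electorate realizes this distribution exactly.

Fix a lottery on at most $s$ committees. Call a committee in its support *small* if it has at most $4K$ members. The small committees have at most $L$ members in total. Let $P^*$ be the set of their basic members. We choose two challengers outside all small committees:

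- a tailored candidate $b^*$ of type $P^*$;
- a basic candidate $a^*$ that also lies outside the type of every tailored member of a small committee.

The second choice is possible because at most $L^2$ basic candidates are excluded. Let $z$ be a uniformly random one of $a^*$ and $b^*$.

### 3.2 Comparisons Within a Cell

**Lemma 7.** *Let $S$ be small and $u\in S$. Condition on $z$ and $u$ sharing a cell and all other members of $S$ having later cells. If this event has positive probability, then $z$ is ranked above $u$ with conditional probability at least $\frac12+\frac\alpha8$.*

*Proof.* First suppose that $u$ is tailored. Condition further on all cells and basic levels. Unless it has level 6, each of $b^*$ and $u$ is either surely at level 3 or uniform on $\{1,5\}$. In all four combinations, each wins with probability $1/2$. Level 6 affects them symmetrically, so $b^*$ beats $u$ with probability $1/2$.

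Next, $a^*$ is outside the type of $u$, so its level is independent of $u$'s. It wins with probability $1/2$ when $u$ does not have level 6, and always when $u$ does. Its winning probability is thus $\frac12+\frac\alpha4$.

Now suppose that $u$ is basic. Then $a^*$ beats $u$ with probability $1/2$. Suppose $r$ members of $P^*$, including $u$, lie in the shared cell. Give them signs $+1$ for level 4 and $-1$ for level 2. Let $\Sigma$ be the sum of these signs and $\varepsilon_u$ the sign of $u$. When $b^*$ does not have level 6, it beats $u$ with probability
$$\Pr[\Sigma>0,\ \varepsilon_u=1]+\tfrac12\Pr[\Sigma\le0]=\frac12+\frac12\mathbf E\big[\varepsilon_u\mathbf 1_{\Sigma>0}\big]=\frac12+\frac{\mathbf E|\Sigma|}{4r}.$$
Hölder's inequality and $\mathbf E\Sigma^4\le3r^2$ give $\mathbf E|\Sigma|\ge\sqrt{r/3}$. So this probability is at least $\frac12+\frac1{7\sqrt r}$.

Under our conditioning, $\mathbf Er\le1+L/M$. By Jensen's inequality, the probability averaged over $r$ is at least $\frac12+\alpha$. Accounting for level 6, $b^*$ wins with probability at least $(1-\frac\alpha2)(\frac12+\alpha)\ge\frac12+\frac\alpha4$.

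In both cases, one challenger wins with probability $\frac12$ and the other with probability at least $\frac12+\frac\alpha4$. ∎

### 3.3 Proof of Theorem 3

Take $M=K\lceil5000s^{1/3}\rceil$. Then $\alpha\ge s^{-1/3}/32$ and $\alpha M\ge128K$.

Let $S$ be small, with $h=|S|\ge1$. Let $F_1$ be the event that no member of $S$ has an earlier cell than $z$ and exactly one shares its cell. Define $F_2$ in the same way, with at least two members sharing the cell. Comparing sums with integrals and using $M\ge2h$, we get
$$\Pr[F_1]=\frac h{M^2}\sum_{i=1}^M\Big(1-\frac iM\Big)^{h-1}\ge\frac1{2M}.$$
For $h\ge2$ we similarly get
$$\Pr[F_2]\le\binom h2\frac1{M^3}\sum_{i=0}^{M-1}\Big(1-\frac iM\Big)^{h-2}\le\frac h{M^2},$$
and $F_2$ is impossible for $h=1$.

If each cell were ordered uniformly at random, $z$ would beat $S$ with probability exactly $1/(h+1)$. The actual order can change the outcome only on $F_1\cup F_2$. By Lemma 7,
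$$\Pr[z\succ S]\ge\frac1{h+1}+\frac\alpha{16M}-\frac{4K}{M^2}\ge\frac1{h+1}+\frac\alpha{32M}\ge\frac1{h+1}+\gamma,$$
where $\gamma=10^{-7}s^{-2/3}/K$.

Let $\ell(h)=(2K+1-h)/(K+1)^2$ be the tangent to $1/(h+1)$ at $h=K$. Every committee in the support satisfies $\Pr[z\succ S]\ge\ell(|S|)+\gamma$:

- For $1\le|S|\le4K$, this follows from the bound above and convexity.
- For $S=\varnothing$, the left side is 1 and $\ell(0)\le3/4$.
- For $|S|>4K$, we have $\ell(|S|)\le-1/(2K)$, so the right side is negative.

Average over the lottery. Since $\ell$ is affine and decreasing and $\mathbf E|S|\le K$, the challenger $z$ captures an expected fraction of at least $1/(K+1)+\gamma$. One of $a^*$ and $b^*$ does at least as well.

For $K=1$ and lotteries over single candidates, take $M=1$ instead. Lemma 7 then gives a capture fraction of at least $\frac12+\frac\alpha8=\frac12+\Omega(s^{-1/2})$. ∎

## 4 A Budget in Every Round

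We prove Theorem 4 by combining the sampling argument of [3] with Fact 1. Put $\epsilon=\frac12s^{-1/4}$.

For the first claim, Theorem 2 of [2] gives a lottery $\Delta$ on committees of cost at most $(1-\epsilon)K$ such that
$$\mathbf E_{S\sim\Delta}V(S,T)\le\frac{c\,w(T)n}{(1-\epsilon)K}\qquad\text{for all }T,$$
with $c=2$. For the second claim, [1] gives this bound with $c=1$ for committees of size $K-\lfloor\epsilon K\rfloor$. Their result includes electorates that mix the two preference types.

Draw $S_1,\dots,S_s$ independently from $\Delta$. Let $F_v(T)=\Pr_{S\sim\Delta}[T\succ_vS]$, let $\widehat F_v(T)$ be its empirical counterpart, and put
$$y_v=\max_T\big(\widehat F_v(T)-F_v(T)\big)_+ .$$
For a fixed voter, the sets $\{S:T\succ_vS\}$ are nested. The Dvoretzky–Kiefer–Wolfowitz inequality [14] therefore gives $\mathbf Ey_v\le\sqrt{\pi/(2s)}$. Fix a sample in which the average of the $y_v$ is at most this value.

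Replace each voter $v$ by $\lceil sy_v\rceil$ copies, giving at most $3n\sqrt s$ copies in all. Apply Fact 1 to the copies with budget $\epsilon K$, and call the result $S_0$. Each committee $S_r\cup S_0$ costs at most $K$. By monotonicity,
$$\frac1s\sum_rV(S_r\cup S_0,T)\le\sum_vF_v(T)+\sum_{v:\,T\succ_vS_0}y_v\le\Big(\frac c{1-\epsilon}+\frac{96}{\epsilon\sqrt s}\Big)\frac{w(T)n}K .$$
The factor in parentheses is $c+O(s^{-1/4})$. ∎

## 5 Conclusions

For ranked ballots with $K\ge2$, and for monotone preferences under an average budget, $s$ committees approach the optimal stability factor at rate $s^{-2/3}$. This rate cannot be improved.

Two questions remain. First, our construction uses fixed points, and we have no polynomial-time algorithm that attains the optimal rate. Second, for general monotone preferences with a budget in every round, Theorem 4 leaves a gap in both the limiting factor and the rate. To extend our sharp bound to that setting, one would need a way of combining two plans that respects the budget and retains the quadratic gain in Lemma 6.
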